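# EXCEPTIONAL SETS FOR POINTWISE SUBDIFFERENTIAL ESTIMATES OF SUPREMUM FUNCTIONS, WITH APPLICATIONS TO SEMI-INFINITE PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mordukhovich and Nghia estimated the subdifferentials of a supremum of uniformly Lipschitzian functions through subgradients of the data at the reference point itself, assuming equicontinuous subdifferentiability. We determine on which subsets of $\mathbb R^n$ these estimates can fail without that assumption. For regular subgradients the estimate holds almost everywhere, and this is best possible: for every Lebesgue null set we construct an increasing sequence for which it fails at each point of the set. For limiting subgradients it can fail everywhere. For smooth data we obtain exact answers in both cases, in terms of closed cone-null sets and of meager sets, respectively. As an application, every nonempty compact null set is the feasible set of a semi-infinite program that satisfies the Generalized Perturbed Mangasarian-Fromovitz Constraint Qualification at all feasible points and the pointwise Fritz John condition at none.

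## 1 Introduction

Consider the semi-infinite program (SIP)

$$\text{minimize } \varphi(x)\ \text{ subject to }\ f_t(x)\le 0,\quad t\in T,\ x\in\mathbb R^n, \tag{1.1}$$

where $T$ is an arbitrary set and the functions $f_t$ have a common Lipschitz constant. Multiplier rules for (1.1) come from upper estimates for the subdifferentials of $f:=\sup_{t\in T}f_t$. Since the supremum need not be attained, such estimates involve the almost active indices

$$T_\varepsilon(x):=\{t\in T\mid f_t(x)\ge f(x)-\varepsilon\}.$$

The general nonconvex estimates of Ledyaev and Treiman [10], Mordukhovich and Nghia [13, Theorem 3.2], and Pérez-Aros [14] use subgradients of $f_t$ at points *near* $x$. The *pointwise* estimates of [13] use them only at $x$, through the sets

$$D(x):=\bigcap_{\varepsilon>0}\operatorname{cl}\bigcup_{\lambda\in\Delta(T_\varepsilon(x))}\sum_t\lambda_t\partial f_t(x),\qquad Z(x):=\bigcap_{\varepsilon>0}\operatorname{cl\,co}\bigcup_{t\in T_\varepsilon(x)}\bar\partial f_t(x).$$

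Here $\partial$ is the limiting subdifferential, $\bar\partial$ is the generalized gradient, and $\Delta(S)$ consists of the finitely supported probability vectors on $S$. Clearly $D(x)\subset Z(x)$, with equality for $C^1$ data. By [13, Corollaries 3.6 and 4.6],

$$\partial f(x)\subset D(x)\quad\text{and}\quad\bar\partial f(x)\subset Z(x) \tag{1.2}$$

if the family is *equicontinuously subdifferentiable* at $x$. This means that for each $\eta>0$ there is $\varepsilon>0$ with $\partial f_t(y)\subset\partial f_t(x)+\eta\mathbb B$ whenever $t\in T_\varepsilon(x)$ and $\|y-x\|\le\varepsilon$.

We ask how much of (1.2) survives without this assumption. Denoting the regular subdifferential by $\widehat\partial$, define the *exceptional sets* of the family by

$$\widehat E:=\{x\mid\widehat\partial f(x)\not\subset Z(x)\},\qquad E:=\{x\mid\partial f(x)\not\subset Z(x)\}.$$

Since $Z(x)$ is convex, replacing $\partial f$ by $\bar\partial f$ does not change $E$. Our results characterize the sets $N\subset\mathbb R^n$ that are contained in an exceptional set.

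| Uniformly Lipschitzian data | $N\subset\widehat E$ for some family iff | $N\subset E$ for some family iff |
|---|---|---|
| General | $N$ is Lebesgue null | always |
| $C^1$, or $C^\infty$ | countably many closed cone-null sets cover $N$ | $N$ is meager |
| Supremum attained everywhere | countably many Lipschitz hypersurfaces cover $N$ | (not studied) |

The main result is the construction for an arbitrary null set, Theorem 3.2. The corresponding statement for differentiability is false: when $n\ge2$, Preiss [15] found null sets in which every real Lipschitz function has a point of differentiability. Scalar constructions of nondifferentiability, such as that of Maleva and Preiss [11], therefore need additional hypotheses on the set.

The closest earlier results known to us concern measures. Alberti, Bate, and Marchese [1] show that the gradient is not closable with respect to singular measures; see also the Lusin type theorem of De Masi and Marchese [6]. Such results permit discarding sets that are negligible for a given measure. We need control at *every* point of $N$, and of the whole generalized gradient, which also records the behavior at neighboring points.

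Our construction uses the width functions of Alberti, Csörnyei, and Preiss [2, 3] and a decomposition of null sets into pieces of small width. The obstacle is orientation. Gradients coming from different pieces can cancel, because the normal lines of a general null set take all directions and lines cannot be oriented continuously. We orient them lexicographically and use anisotropic cones that degenerate along a fixed flag of subspaces. This rules out cancellation in the limit.

We claim no novelty for the decomposition itself. It is due to Alberti, Csörnyei, and Preiss in the plane and was announced by Csörnyei and Jones in general (see the account in [11]). Its counterpart for measures follows from De Philippis and Rindler [7]. We include a proof so that nothing depends on an announcement.

Section 2 collects preliminaries. Section 3 treats regular subgradients, and Section 4 treats limiting and generalized ones. Section 5 gives the consequences for SIP. The decomposition of null sets is proved in Section 6.

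Throughout, $\|\cdot\|$ is the Euclidean norm, $\mathbb B$ is the closed unit ball, and $|A|$ is the Lebesgue measure of $A$. We fix an orthonormal basis $u_1,\dots,u_n$. For a vector $p$ with coordinates $p_l$, we write $p_{<l}$ and $p_{>l}$ for its projections onto the spans of the basis vectors before and after $u_l$.

## 2 Basic Definitions and Preliminaries

By a *family* we mean a nonempty collection of functions $f_t:\mathbb R^n\to\mathbb R$ that are Lipschitzian with a common rank $K>0$ and have a finite supremum $f$. We refer to [5, 12] for the three subdifferentials. They satisfy $\widehat\partial g(x)\subset\partial g(x)$ and $\bar\partial g(x)=\operatorname{co}\partial g(x)$.

Let $g=\sum_i g_i$ be a convergent series of functions with summable Lipschitz ranks. Then

$$\sum_i\widehat\partial g_i(x)\subset\widehat\partial g(x),\qquad\bar\partial g(x)\subset\sum_i\bar\partial g_i(x). \tag{2.1}$$

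Both inclusions follow from the finite sum rules because the tails have small rank. The second also uses a diagonal subsequence.

Suppose that $T=\mathbb N$ and $f_k(x)<f(x)$ for all $k$. Then each index leaves $T_\varepsilon(x)$ as $\varepsilon\downarrow0$. Moreover, the sets $\bar\partial f_k(x)$ eventually lie in any given neighborhood of their compact outer limit. Hence

$$\emptyset\ne Z(x)\subset\operatorname{co}\Big[\operatorname*{Lim\,sup}_{k\to\infty}\bar\partial f_k(x)\Big]. \tag{2.2}$$

For an open ball $B$ with center $q$ and radius $r$, put $T_B:=T_{3Kr}(q)$. Choose a countable set $S_B\subset T_B$ giving the same supremum as $T_B$ at all rational points, and hence everywhere. The Lipschitz property yields

$$f=\sup_{t\in S_B}f_t\ \text{ on } q+\tfrac54r\mathbb B,\qquad S_B\subset T_{5Kr}(x)\ \text{ for }x\in\operatorname{cl}B. \tag{2.3}$$

We call $B$ *rational* if $q$ and $r$ are rational. The next fact is well known.

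**Lemma 2.1 (derivatives of countable suprema).** *Let $g_k$ be uniformly Lipschitzian functions on an open set $U\subset\mathbb R^d$ with a finite supremum $g$, and let $v\in\mathbb R^d$. Then $\langle\nabla g,v\rangle\le\sup_k\langle\nabla g_k,v\rangle$ almost everywhere in $U$.*

**Proof.** At almost every point, the gradient of $h_k:=\max\{g_1,\dots,g_k\}$ is one of $\nabla g_1,\dots,\nabla g_k$. So the inequality holds with $h_k$ in place of $g$. It passes to the limit because $\nabla h_k\to\nabla g$ weak\* in $L^\infty(U)$. △

Let $e$ be a unit vector, and let $Y$ be a compact convex neighborhood of the origin in $e^\perp$. An *$(e,Y)$-curve* is a Lipschitz mapping $\gamma:\mathbb R\to\mathbb R^n$ with $\langle\gamma(s),e\rangle=s$ and $\gamma'(s)\in e+Y$ almost everywhere. Following [2, 3], define the *width* of an open set $G$ by

$$W_{e,Y}(G):=\sup\big\{|\gamma^{-1}(G)|\ \big|\ \gamma\text{ is an }(e,Y)\text{-curve}\big\}.$$

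When $Y=L\mathbb B\cap e^\perp$ with $L>0$, we write $(e,L)$ for $(e,Y)$. Width is countably subadditive and translation invariant, and $W_{e,L}=W_{-e,L}$.

A closed set $A$ is *cone-null* if there is a pair $(e,L)$ such that $|\gamma^{-1}(A)|=0$ for all $(e,L)$-curves $\gamma$.

The following construction comes from [2, 3]; see also [11, Lemma 2.4]. We need it for noncircular cones.

**Lemma 2.2 (width functions).** *If $G$ is open and $W_{e,Y}(G)\le\delta$, then there is a Lipschitz function $w:\mathbb R^n\to[0,\delta]$ such that, for all $x$ and all $p\in\bar\partial w(x)$,*

$$\langle p,e+y\rangle\ge0\ \ (y\in Y),\qquad\langle p,e\rangle\le1,\qquad\langle p,e\rangle=1\ \text{ if }x\in G.$$

**Proof.** Let $w(x)$ be the supremum of

$$|\{s\le b\mid\gamma(s)\in G\}|-h$$

over all $(e,Y)$-curves $\gamma$, $b\in\mathbb R$, and $h\ge0$ with $\gamma(b)=x+he$. Then $0\le w\le\delta$.

Fix $\tau>0$. Continuing a curve after time $b$ in the direction $e+y$, with $h$ unchanged, gives $w(x+\tau(e+y))\ge w(x)$ for $y\in Y$. Replacing $h$ by $h+\tau$ gives $w(x)\ge w(x+\tau e)-\tau$. Since $e$ is interior to the cone generated by $e+Y$, these two inequalities imply that $w$ is Lipschitz. They also imply the first two assertions.

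Now let $[x,x+\tau e]\subset G$, and let $(\gamma,b,h)$ be admissible for $x$. If $h\ge\tau$, then $(\gamma,b,h-\tau)$ is admissible for $x+\tau e$. If $h<\tau$, continue $\gamma$ in the direction $e$ up to $x+\tau e$ and replace $h$ by $0$. In both cases the value increases by $\tau$. Thus $w(x+\tau e)=w(x)+\tau$, which proves the last assertion. △

## 3 The Regular Subdifferential of Supremum Functions

We start with the positive statement, which is an easy consequence of Lemma 2.1.

**Theorem 3.1 (validity almost everywhere).** *For every family we have $\emptyset\ne\widehat\partial f(x)\subset D(x)$ at almost all $x$. In particular, $\widehat E$ is Lebesgue null.*

**Proof.** By Rademacher's theorem, (2.3), and Lemma 2.1, almost every $x$ has the following property. For each rational ball $B\ni x$, the functions $f$ and $f_t$, $t\in S_B$, are differentiable at $x$, and

$$\langle\nabla f(x),v\rangle\le\sup_{t\in S_B}\langle\nabla f_t(x),v\rangle\quad\text{for all rational }v.$$

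By separation, $\nabla f(x)\in\operatorname{cl\,co}\{\nabla f_t(x)\mid t\in S_B\}$. Here $\nabla f_t(x)\in\partial f_t(x)$, and $S_B\subset T_\varepsilon(x)$ when $B$ is small. Hence $\widehat\partial f(x)=\{\nabla f(x)\}\subset D(x)$. △

To show that nothing more can be said, consider the set of *lexicographically positive* vectors

$$P:=\{p\ne0\mid\text{the first nonzero coordinate of }p\text{ is positive}\}.$$

It is convex and does not contain the origin.

**Theorem 3.2 (failure on an arbitrary null set).** *Let $N\subset\mathbb R^n$ be Lebesgue null. There are 1-Lipschitz functions $f_1<f_2<\cdots$ converging uniformly to $f\equiv0$ such that*

$$Z(x)\subset P\quad\text{for all }x\in N.$$

*In particular, $0\in\widehat\partial f(x)\setminus Z(x)$ for every $x\in N$, and so $N\subset\widehat E$.*

**Proof.** We split the argument into four steps.

*Step 1: normal directions.* For each $L\in\mathbb N$, Lemma 6.2 provides a finite set $\mathcal N_L$ of unit vectors and open sets $H_{L,e}$, $e\in\mathcal N_L$, with

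$$N\subset\bigcup_{e\in\mathcal N_L}H_{L,e},\qquad\sum_{e\in\mathcal N_L}W_{e,L}(H_{L,e})\le2^{-L}. \tag{3.1}$$

For $x\in N$ choose $e_L(x)\in\mathcal N_L$ with $x\in H_{L,e_L(x)}$. Let $\nu(x)$ be a cluster point of $e_L(x)$ as $L\to\infty$. Since $\nu(x)\ne0$, the sets

$$N_{l,j}:=\{x\in N\mid\nu_{<l}(x)=0,\ |\nu_l(x)|\ge3/j\},\qquad 1\le l\le n,\ j\in\mathbb N,$$

cover $N$. No measurability of $\nu$ is needed.

*Step 2: anisotropic widths.* Fix $l$, $j$, and $k\in\mathbb N$, and put

$$Y:=\{y\in u_l^\perp\mid\|y_{<l}\|\le k,\ \|y_{>l}\|\le1/j\}.$$

We claim that $N_{l,j}$ lies in open sets of arbitrarily small $(u_l,Y)$-width.

Call a unit vector $e$ *transversal* if there is a sign $\sigma$ with $\langle\sigma e,v\rangle\ge1/j$ for all $v\in u_l+Y$. For $x\in N_{l,j}$, the vector $\nu(x)$ satisfies this inequality with $2/j$ in place of $1/j$. Hence $e_L(x)$ is transversal for infinitely many $L$. It follows that, for every $L_0$,

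$$N_{l,j}\subset G:=\bigcup\{H_{L,e}\mid L\ge L_0,\ e\in\mathcal N_L\text{ is transversal}\}.$$

Let $e$ be transversal and let $\gamma$ be a $(u_l,Y)$-curve. The new parameter $s'=\langle\gamma(s),\sigma e\rangle$ satisfies $ds'/ds\ge1/j$, while $\|\gamma'(s)\|\le k+2$. In this parameter, $\gamma$ is therefore a $(\sigma e,L)$-curve whenever $L\ge j(k+2)$. For such $L$ we get $W_{u_l,Y}(H_{L,e})\le jW_{e,L}(H_{L,e})$. By (3.1), $W_{u_l,Y}(G)\le j2^{1-L_0}$ for all large $L_0$, which proves the claim.

*Step 3: the family.* Step 2 and Lemma 2.2 give Lipschitz functions $w_{l,j,k}$ with values in $[0,2^{-k-2}]$ such that every $p\in\bar\partial w_{l,j,k}(x)$ satisfies

$$k\|p_{<l}\|+\frac1j\|p_{>l}\|\le p_l\le1,\qquad p_l=1\ \text{ if }x\in N_{l,j}. \tag{3.2}$$

In particular, $w_{l,j,k}$ has rank at most $3j$, independently of $k$. Define

$$f_k:=-2^{-k}+\sum_{l=1}^n\sum_{j=1}^\infty c_jw_{l,j,k},\qquad c_j:=\frac{2^{-j}}{3nj}.$$

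These functions are 1-Lipschitz, and $-2^{-k}\le f_k\le-\frac34\,2^{-k}$. So they increase strictly and converge uniformly to zero.

*Step 4: absence of cancellation.* Fix $x\in N$. By (2.2) and the convexity of $P$, it suffices to prove that every $p\in\operatorname{Lim\,sup}_k\bar\partial f_k(x)$ belongs to $P$.

Apply (2.1) along a subsequence defining $p$, and pass to a diagonal subsequence. Dominated convergence and (3.2) give

$$p=\sum_{l,j}c_jp^{l,j},\qquad p^{l,j}_{<l}=0,\qquad\|p^{l,j}_{>l}\|\le j\,p^{l,j}_l,\qquad 0\le p^{l,j}_l\le 1.$$

Thus each $p^{l,j}$ either vanishes or has its first nonzero coordinate at position $l$, where it is positive. Not all of them vanish, since $p_l^{l,j}=1$ when $x\in N_{l,j}$.

Let $l$ be the least index such that $p^{l,j}\ne0$ for some $j$. Then $p_{<l}=0$ and $p_l=\sum_jc_jp_l^{l,j}>0$. Hence $p\in P$. △

The distance from $0$ to $Z(x)$ is positive at each point of $N$, but we do not claim that it is bounded away from zero on $N$.

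The functions above cannot in general be chosen smooth. The next theorem identifies the obstruction exactly.

**Theorem 3.3 (exceptional sets for smooth data).** *For $N\subset\mathbb R^n$ the following are equivalent:*

(i) *$N\subset\widehat E$ for some family of $C^1$ functions.*

(ii) *$N$ is covered by countably many closed cone-null sets.*

(iii) *There are 1-Lipschitz $C^\infty$ functions $f_1<f_2<\cdots$ converging uniformly to zero such that $0\notin Z(x)$ for all $x\in N$.*

**Proof.** Clearly (iii) implies (i).

To derive (ii) from (i), fix a countable dense set of unit vectors and let $x^*\in\widehat\partial f(x)\setminus Z(x)$. By separation and (2.3), there are a rational ball $B\ni x$, a vector $e$ in the fixed set, and rationals $a<b<\langle x^*,e\rangle$ and $\rho>0$ such that

$$\langle\nabla f_t(x),e\rangle\le a\ \ (t\in S_B),\qquad f(x+he)\ge f(x)+bh\ \ (0\le h\le\rho). \tag{3.3}$$

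For each of the countably many choices of these parameters, the set $A$ of all $x\in\operatorname{cl}B$ satisfying (3.3) is closed. We show that it is cone-null.

Put $L:=(b-a)/(3K)$ and let $\gamma$ be an $(e,L)$-curve. Lemma 2.1, applied to the functions $f_t\circ\gamma$ with $t\in S_B$, and (2.3) give

$$(f\circ\gamma)'\le a+KL\quad\text{almost everywhere on }\gamma^{-1}(A).$$

On the other hand, $\|\gamma(s+h)-\gamma(s)-he\|\le Lh$. So the second condition in (3.3) gives $(f\circ\gamma)'\ge b-KL$ almost everywhere on the same set. As $a+KL<b-KL$, this set is null.

To derive (iii) from (ii), cover $N$ by compact sets $A_i$ that are cone-null with respect to pairs $(e_i,L_i)$.

The $(e_i,L_i)$-width of the open $1/j$-neighborhood of $A_i$ tends to zero as $j\to\infty$. Indeed, otherwise there are $\delta>0$ and curves $\gamma_j$ that stay in these neighborhoods on uniformly bounded parameter sets $I_j$ with $|I_j|\ge\delta$. A subsequence converges locally uniformly to an $(e_i,L_i)$-curve $\gamma$. Along this subsequence, $\limsup I_j$ has measure at least $\delta$ and is mapped by $\gamma$ into $A_i$, a contradiction.

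By Lemma 2.2 and mollification, for each $\delta>0$ there is thus a $C^\infty$ function $w$ with

$$0\le w\le\delta,\qquad\|\nabla w\|\le1+1/L_i,\qquad\langle\nabla w,e_i\rangle=1\ \text{ on }A_i. \tag{3.4}$$

For fixed $k$, the compact sets

$$A_{i,k}:=\{x\in A_i\mid\operatorname{dist}(x,A_1\cup\dots\cup A_{i-1})\ge1/k\},\qquad i\le k,$$

where $A_{1,k}:=A_1$, are pairwise disjoint. Choose smooth functions $0\le\chi_{i,k}\le1$ with disjoint compact supports that equal one near $A_{i,k}$. Take $w_{i,k}$ as in (3.4) with $\delta\le2^{-k-2}$ and $\delta\|\nabla\chi_{i,k}\|_\infty\le1$, and put

$$f_k:=-2^{-k}+\sum_{i\le k}c_i\chi_{i,k}w_{i,k},\qquad c_i:=(2+1/L_i)^{-1}.$$

These functions are smooth and 1-Lipschitz, and they increase strictly and uniformly to zero.

Let $x\in N$, and let $i$ be the first index with $x\in A_i$. Then $x\in A_{i,k}$ for all large $k$, so that $\langle\nabla f_k(x),e_i\rangle=c_i$. By (2.2), $0\notin Z(x)$. △

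The classes in Theorems 3.2 and 3.3 differ even among compact sets. The next example follows the idea, used by Doré and Maleva [8], of inserting segments in many directions at many scales. A related distinction between closed and arbitrary coverings appears in [9].

**Example 3.4 (a compact set that is exceptional only for nonsmooth data).** Let $n\ge2$, let $M_1$ be a segment, and put $r_0:=1$. Given a finite union of segments $M_j$, choose $r_j\le r_{j-1}/2$ so small that $M_j+2r_j\mathbb B$ is covered by at most $r_j^{-1-1/j}$ balls of radius $4r_j$. Form $M_{j+1}$ by attaching to $M_j$ segments of length $r_j$ at the points of a finite $r_j$-net of $M_j$, in all directions from a finite $1/j$-net of the sphere.

The compact set $M:=\operatorname{cl}\bigcup_jM_j$ lies in $M_j+2r_j\mathbb B$ for every $j$. Hence it has Hausdorff dimension one, and Theorem 3.2 applies to it. However, each nonempty relatively open part of $M$ contains segments in a dense set of directions, and so lies in no closed cone-null set. By Baire's theorem, $M$ violates condition (ii) of Theorem 3.3.

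Attainment of the supremum reduces the exceptional sets further. A *Lipschitz hypersurface* is the graph of a real Lipschitz function over a hyperplane. The covering argument below is of the type used by Zajíček [19] for monotone operators.

**Theorem 3.5 (exceptional sets for attained suprema).** *A set $N$ lies in $\widehat E$ for some family whose supremum is attained at every point if and only if $N$ is covered by countably many Lipschitz hypersurfaces.*

**Proof.** Let $x^*\in\widehat\partial f(x)\setminus Z(x)$ and $f_t(x)=f(x)$. Then $x^*\notin\bar\partial f_t(x)$. So there are a unit vector $e$ in a fixed countable dense set and rationals $a<b$ with $\langle x^*,e\rangle<a<b<\langle p,e\rangle$ for all $p\in\bar\partial f_t(x)$. For some rational $\rho>0$ it follows that

$$f(x+se)\ge f(x)+bs,\qquad f(x-se)\ge f(x)-as\qquad(0\le s\le\rho).$$

Suppose that these inequalities hold at both $x$ and $y=x+se+z$, where $z\perp e$ and $0\le s\le\rho$. Then

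$$bs-K\|z\|\le f(y)-f(x)\le as+K\|z\|,$$

and so $(b-a)s\le2K\|z\|$. Thus any set of such points with diameter at most $\rho$ lies in a Lipschitz graph over $e^\perp$. This proves necessity.

Conversely, let $N\subset\bigcup_j\Sigma_j$ with Lipschitz hypersurfaces $\Sigma_j$. Each $\Sigma_j$ is the zero set of a 1-Lipschitz function $d_j$ that is $C^1$ off $\Sigma_j$ and all of whose generalized subgradients have norm at least some $a_j>0$.

Indeed, after a linear change of variables, the signed vertical distance $d$ to the graph satisfies $\|\nabla d-e\|\le1/2$ almost everywhere, where $e$ is the vertical unit vector. By [11, Lemma 2.2], such a function can be modified within a given open set so that it stays Lipschitz and becomes $C^1$ there, with $\|\nabla d-e\|\le3/4$. We apply this to the complement of the graph, undo the change of variables, and normalize.

Choose a smooth function $\psi\le|\cdot|$ with $\psi(s)=s$ for $s\ge-1$ and $\psi(s)=-s$ for $s\le-2$. Let $C$ be its Lipschitz rank, and put $\psi_k(s):=\psi(ks)/k$. Take $c_j>0$ such that

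$$\sum_jc_j(1+|d_j(0)|)<\infty,\qquad(C+1)\sigma_i<c_ia_i\ \text{ for all } i,\quad\text{where }\sigma_i:=\sum_{j>i}c_j.$$

The family $f_t:=\sum_jc_j\,\psi_{t_j}\circ d_j$, $t\in\mathbb N^{\mathbb N}$, attains its supremum $f=\sum_jc_j|d_j|$ everywhere.

Let $x\in N$, let $i$ be the first index with $x\in\Sigma_i$, and put $y^*:=\sum_{j<i}c_j\nabla|d_j|(x)$. Each $|d_j|$ has a regular subgradient at $x$, which can be taken to be zero if $x\in\Sigma_j$. By (2.1), there is $x^*\in\widehat\partial f(x)$ with $\|x^*-y^*\|\le\sigma_i$.

For $j<i$, we have $\psi_k(d_j(x))=|d_j(x)|$ for all but finitely many $k$. So if $\varepsilon$ is small and $t\in T_\varepsilon(x)$, then $\psi_{t_j}\circ d_j$ touches $|d_j|$ from below at $x$ and has the same gradient there. Also $\psi_{t_i}\circ d_i=d_i$ near $x$. Therefore

$$Z(x)\subset y^*+c_i\bar\partial d_i(x)+C\sigma_i\mathbb B.$$

This set omits $x^*$ by the choice of the $c_j$. △

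## 4 The Limiting Subdifferential and the Generalized Gradient

We now return to the estimates (1.2) themselves. For nonsmooth data they need not hold anywhere. The supremum in the next proof is the familiar function with a constant nontrivial generalized gradient; see Rockafellar [16].

**Theorem 4.1 (failure at every point).** *There is a countable family of 1-Lipschitz functions on $\mathbb R^n$ such that, for every $x$, some $x^*\in\partial f(x)$ satisfies $\operatorname{dist}(x^*,Z(x))\ge1/2$. In particular, $E=\mathbb R^n$.*

**Proof.** Composing with a coordinate function reduces the assertion to $n=1$. Take a measurable set $A\subset\mathbb R$ such that $A$ and its complement have positive measure in every interval, and put $f(x):=\int_0^x\mathbf 1_A$. Then $0,1\in\partial f(x)$ for all $x$.

Let $g_k$ be a standard mollification of $\mathbf 1_A$ with radius $1/k$. Then $g_k\to\mathbf 1_A$ outside a null set $N$. Choose open sets $G_k\supset N$ with $|G_k|\le1/k$. Let $h_k:=1/2$ on $G_k$ and $h_k:=g_k$ elsewhere, and define

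$$f_k(x):=\int_0^xh_k-\frac4k.$$

The integral differs from $f(x)$ by at most $3/k$. Hence $f_k<f$ and $\sup_kf_k=f$.

If $x\in N$, then $\bar\partial f_k(x)=\{1/2\}$ for all $k$. If $x\notin N$, then $\bar\partial f_k(x)\subset\operatorname{co}\{1/2,g_k(x)\}$, and $g_k(x)$ tends to $0$ or $1$. By (2.2), each set $Z(x)$ lies in $[0,1/2]$ or in $[1/2,1]$. △

For smooth data, category takes the place of measure. The summation in the next proof follows a device of Zahorski [18].

**Theorem 4.2 (limiting subgradients for smooth data).** *The set $E$ is meager for every family of $C^1$ functions. Conversely, each meager set lies in $E$ for some increasing sequence of 1-Lipschitz $C^\infty$ functions.*

**Proof.** Let $x^*\in\partial f(x)\setminus Z(x)$. There are a rational ball $B\ni x$, a rational vector $v$, and a rational $a<\langle x^*,v\rangle$ such that $x$ belongs to the closed set

$$A:=\{y\mid\langle\nabla f_t(y),v\rangle\le a\ \text{ for all }t\in S_B\}.$$

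If $x$ were interior to $A$, then (2.3) would give $f(y+sv)\le f(y)+as$ for $y$ near $x$ and small $s>0$. This would force $\langle x^*,v\rangle\le a$. So $E$ is covered by the boundaries of countably many closed sets and is meager.

Conversely, let $N\subset\bigcup_iA_i$ with nonempty compact nowhere dense sets $A_i$. For each $i$ choose disjoint closed balls $B_{ij}\subset (A_i+\mathbb B)\setminus A_i$, with radii tending to zero, that accumulate exactly at the points of $A_i$. Let $b_{ij}\ge0$ be a smooth radial bump supported in $B_{ij}$ with Lipschitz constant exactly one.

Then $g_i:=\sum_jb_{ij}$ is 1-Lipschitz, takes values in $[0,1]$, and is smooth off $A_i$. Moreover, $\bar\partial g_i=\mathbb B$ on $A_i$. Put

$$f_k:=-\frac1k+\sum_{i,j\le k}4^{-i}b_{ij},\qquad f=\sup_kf_k=\sum_i4^{-i}g_i.$$

The gradients $\nabla f_k(x)$ converge at every $x$. Hence $Z(x)$ is a singleton by (2.2).

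Let $x\in N$, and let $i$ be the first index with $x\in A_i$. The terms of $f$ before the $i$th are smooth near $x$, and those after it have total rank at most $4^{-i}/3$. If $\bar\partial f(x)$ were a singleton, the sum rule would place $4^{-i}\mathbb B$ inside a ball of radius $4^{-i}/3$, which is impossible. Therefore $x\in E$. △

## 5 Optimality Conditions for SIP

Let $f(x)=0$. Following [13, Definition 5.3], the constraints of (1.1) satisfy the *Generalized Perturbed Mangasarian-Fromovitz Constraint Qualification* (Generalized PMFCQ) at $x$ if

$$\inf_{\varepsilon>0}\ \sup_{t\in T_\varepsilon(x)}f_t^\circ(x;d)<0\quad\text{for some }d\in\mathbb R^n,$$

where $f_t^\circ$ is the generalized directional derivative. By [13, Proposition 5.4], this is equivalent to $0\notin Z(x)$.

Together with equicontinuous subdifferentiability, this condition implies at a local minimizer with locally Lipschitzian cost that

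$$0\in\bar\partial\varphi(x)+\mathbb R_+Z(x); \tag{5.1}$$

see [13, Theorem 5.5]. By (1.2), the two assumptions also force the feasible set to have interior points. One might try to replace equicontinuous subdifferentiability by imposing the Generalized PMFCQ at *all* feasible points. The next theorem shows that both conclusions are then lost.

**Theorem 5.1 (qualified systems with thin feasible sets).** *Let $\Omega\subset\mathbb R^n$ be a nonempty compact set with empty interior.*

(i) *There is a family with feasible set $\Omega$ that satisfies the Generalized PMFCQ at all points of $\Omega$ if and only if $|\Omega|=0$.*

(ii) *Such a family can be chosen in $C^1$, or equivalently in $C^\infty$, if and only if $\Omega$ is a countable union of closed cone-null sets.*

(iii) *If $|\Omega|=0$ and $\varphi=\langle c,\cdot\rangle$ with $c\ne0$, then the family in (i) can be chosen so that the Fritz John condition*

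$$0\in\operatorname{co}\big(\{c\}\cup Z(x)\big)$$

*fails at every $x\in\Omega$. In particular, (5.1) fails at every solution of (1.1).*

**Proof.** Suppose that $\Omega=\{f\le0\}$. Since $f$ is continuous and $\Omega$ has empty interior, $f\ge0$ everywhere. Hence $0\in\widehat\partial f(x)$ for $x\in\Omega$, and the Generalized PMFCQ on $\Omega$ implies $\Omega\subset\widehat E$. Necessity in (i) and (ii) now follows from Theorems 3.1 and 3.3.

For sufficiency, take a Lipschitz $C^\infty$ function $h\ge0$ with zero set $\Omega$. Add it to each function supplied by Theorem 3.2, or by Theorem 3.3(iii), for $N=\Omega$. The new supremum is $h$, so the feasible set is $\Omega$. The almost active indices do not change, and $\nabla h=0$ on $\Omega$. Thus the sets $Z(x)$, $x\in\Omega$, are unchanged and omit the origin.

To get (iii), apply Theorem 3.2 in a basis with $u_1=c/\|c\|$. Then $\{c\}\cup Z(x)$ lies in the convex set $P$, which omits the origin. △

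## 6 Some Technical Lemmas

This section proves the decomposition used in (3.1). Fix $L\ge1$ and unit vectors $e_1,\dots,e_m$ such that every unit vector lies within $1/(2L)$ of one of them. Put

$$C_i:=\{v\mid\|v-\langle v,e_i\rangle e_i\|\le L\langle v,e_i\rangle\}.$$

On $C_i$ we have $\|v\|\le\sqrt2L\langle v,e_i\rangle$. So $\|a-e_i\|\le1/(2L)$ implies $\langle a,v\rangle>0$ for all $v\in C_i\setminus\{0\}$. Consequently,

$$\text{any vectors }v_i\in C_i\setminus\{0\},\ i=1,\dots,m,\ \text{ span }\mathbb R^n. \tag{6.1}$$

The first lemma uses heat-flow monotonicity, in the spirit of the multilinear Kakeya argument of Bennett, Carbery, and Tao [4]. For related gains of regularity under a divergence constraint, see [7, 17]. Write $\mathbb T^n:=\mathbb R^n/\mathbb Z^n$.

**Lemma 6.1 (higher integrability of transversal fields).** *There is $p>1$ such that all smooth divergence-free fields $V_i:\mathbb T^n\to C_i\setminus\{0\}$ satisfy*

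$$\Big\|\min_i\langle V_i,e_i\rangle\Big\|_{L^p(\mathbb T^n)}\le2L\max_i\Big\|\int_{\mathbb T^n}V_i\Big\|.$$

**Proof.** Define

$$q_i(v):=\big(4L^2\langle v,e_i\rangle^2-\|v-\langle v,e_i\rangle e_i\|^2\big)^{1/2}.$$

This function is positively homogeneous and smooth near $C_i\setminus\{0\}$. On $C_i$ it satisfies $\langle v,e_i\rangle\le q_i(v)\le2L\|v\|$. The reverse Cauchy-Schwarz inequality for Lorentz forms shows that $D^2q_i(v)$ is negative semidefinite with kernel $\mathbb Rv$.

For vectors $v_i\in C_i$ with $q_i(v_i)=1$ and trace-free matrices $M_i$, put

$$a_i:=M_i^{\top}\nabla q_i(v_i),\qquad b_i:=-\sum_{l=1}^nD^2q_i(v_i)[M_iu_l,M_iu_l]\ge0,$$

$$\bar a:=\frac1m\sum_ia_i,\qquad\mathcal Q:=\frac1m\sum_i\big(\|a_i-\bar a\|^2+b_i\big).$$

Suppose that $\mathcal Q=0$. From $b_i=0$ we get $M_i=v_i\alpha_i^\top$ for some vector $\alpha_i$. Euler's identity gives $\alpha_i=a_i=\bar a$. Then $0=\operatorname{tr}M_i=\langle v_i,\bar a\rangle$ for every $i$. By (6.1), $\bar a=0$, and so all the $M_i$ vanish.

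Thus $\mathcal Q$ is a positive definite quadratic form in $(M_i)$. It depends continuously on $(v_i)$, which ranges over a compact set. Hence there is $p>1$, independent of $(v_i)$ and $(M_i)$, with

$$(p-1)\|\bar a\|^2\le\mathcal Q. \tag{6.2}$$

Now evolve each $V_i$ by the heat equation $\partial_\tau V_i=\Delta V_i$. The fields stay divergence-free with values in $C_i\setminus\{0\}$, and they converge uniformly to their means $z_i$ as $\tau\to\infty$. Apply the notation above to $v_i=V_i/q_i(V_i)$ and $M_i=DV_i/q_i(V_i)$. The chain rule gives

$$\nabla\log q_i(V_i)=a_i,\qquad(\partial_\tau-\Delta)\log q_i(V_i)=\|a_i\|^2+b_i.$$

For $\Gamma:=\prod_iq_i(V_i)^{1/m}$ we obtain from (6.2) that

$$(\partial_\tau-\Delta)\Gamma^p=p\,\Gamma^p\big(\mathcal Q-(p-1)\|\bar a\|^2\big)\ge0.$$

Therefore $\int_{\mathbb T^n}\Gamma^p$ is nondecreasing in $\tau$, and its initial value is at most $\prod_iq_i(z_i)^{p/m}$. The two bounds on $q_i$ complete the proof. △

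**Lemma 6.2 (decomposition of null sets).** *For every Lebesgue null set $N\subset\mathbb R^n$ and every $\delta>0$, there are open sets $H_1,\dots,H_m$ covering $N$ with $W_{e_i,L}(H_i)\le\delta$ for all $i$.*

**Proof.** We first show that a compact set $A\subset[0,1]^n$ with $|A|<\varepsilon$ has such a covering with widths at most $C\varepsilon^{1-1/p}$. Here $p$ comes from Lemma 6.1, and $C$ does not depend on $A$ or $\varepsilon$.

Divide $[0,1]^n$ into closed grid cubes of side $r\le1/8$, with $r$ so small that the cubes $Q_1,\dots,Q_J$ meeting $A$ have total volume less than $\varepsilon$. Let $Q_j'$ be the concentric open cubes of side $2r$. Let $\mathcal A_i\subset\mathbb R_+^J$ be the convex hull of the vectors $(|\gamma^{-1}(Q_j')|)_j$ over all $(e_i,L)$-curves $\gamma$. We claim that

$$\sum_j\min_i\alpha^i_j\le C'\varepsilon^{1-1/p}\quad\text{whenever }\alpha^i\in\mathcal A_i,\ i=1,\dots,m. \tag{6.3}$$

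An $(e_i,L)$-curve meets the cubes $Q_j'$ only for parameters $|s|\le2\sqrt n$, and its displacement over this interval lies in a fixed bounded set. Since $C_i$ has nonempty interior, we can fix $z_i\in\mathbb Z^n$ such that $z_i$ minus any such displacement belongs to $C_i$. Appending a segment to this part of the curve therefore gives a path $\tilde\gamma$ with derivative in $C_i$ and total displacement $z_i$.

Choose a smooth positive $\mathbb Z^n$-periodic function $\phi$ with mean one and $\phi\ge c_nr^{-n}$ on $[-2r,2r]^n$, where $c_n>0$ depends only on $n$. The field

$$V(x):=\int\phi(x-\tilde\gamma(s))\,\tilde\gamma'(s)\,ds$$

is smooth and periodic, takes values in $C_i\setminus\{0\}$, and has mean $z_i$. It is divergence-free because the endpoints of $\tilde\gamma$ differ by an integer vector. Moreover, $\langle V,e_i\rangle\ge c_nr^{-n}|\gamma^{-1}(Q'_j)|$ on $Q_j$.

Taking convex combinations, we obtain fields $V_i$ with the same properties and with $\langle V_i,e_i\rangle\ge c_nr^{-n}\alpha_j^i$ on $Q_j$. Hölder's inequality and Lemma 6.1 now give

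$$c_n\sum_j\min_i\alpha_j^i\le\int_{\bigcup_jQ_j}\min_i\langle V_i,e_i\rangle\le2L\max_i\|z_i\|\;\varepsilon^{1-1/p},$$

which is (6.3).

The left-hand side of (6.3) is the minimum of the bilinear form $\sum_{i,j}\theta_{ij}\alpha^i_j$ over the compact convex set of weights $\theta_{ij}\ge0$ with $\sum_i\theta_{ij}=1$ for all $j$. By the minimax theorem, a single choice of weights satisfies

$$\sum_j\theta_{ij}|\gamma^{-1}(Q_j')|\le C'\varepsilon^{1-1/p}$$

for every $i$ and every $(e_i,L)$-curve $\gamma$. The open sets $H_i:=\bigcup\{Q'_j\mid\theta_{ij}\ge1/m\}$ cover $A$ and have widths at most $mC'\varepsilon^{1-1/p}$. This proves the compact case with $C:=mC'$.

Finally, let $N$ be null. By translation invariance and countable subadditivity, we may assume that $N\subset[0,1]^n$. Choose $\varepsilon_k>0$ with $C\sum_k\varepsilon_k^{1-1/p}\le\delta$. Cover $N$ by a sequence of closed cubes of total volume less than $\varepsilon_1$. Split this sequence into finite consecutive blocks such that the $k$th block has total volume less than $\varepsilon_k$. Apply the compact case to the union of each block, intersected with $[0,1]^n$. For each $i$, the union of the resulting open sets has width at most $\delta$. △
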